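# A Short Proof of the Duality Gap Bounds for Online Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Liu bounded the generalized duality gap of implicit online mirror descent-ascent, and of its optimistic variant, under adaptive learning rates. This note proves both theorems for the same algorithms, learning rates and assumptions, using two short lemmas. The first concerns a single player, and applies because a regularized saddle point is a proximal step for a loss chosen in hindsight. The second is a two-case induction showing that the accumulated residual cannot cross a square-root barrier. It allows negative residuals and delayed learning rates, the two obstacles in the original proof.

## 1 Introduction

In Online Convex-Concave Optimization, two players commit in round $t$ to a pair $(x_t,y_t)\in X\times Y$ and then learn a continuous convex-concave payoff $f_t$. The sets $X$ and $Y$ are compact convex subsets of normed spaces. Against competitors $(u_t,v_t)\in X\times Y$, the generalized duality gap and the path length are

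$$
\mathrm{Gap}_T=\sum_{t=1}^T\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big),\qquad
P_T=\sum_{t=2}^T\big(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|\big).
$$

Let $\rho(f,h)=\max_{X\times Y}|f-h|$, and let $P\ge P_T$ be known in advance. Meng and Liu [1] established two main results.

- Implicit Online Mirror Descent-Ascent (IOMDA) has gap $O\big(\min\{V_T,\ P+\sqrt{(1+P)T}\}\big)$, where $V_T=\sum_{t=2}^T\rho(f_t,f_{t-1})$.
- Its optimistic variant (OptIOMDA), given predictors $h_t$, has gap $O\big(\min\{V'_T,\ \sqrt{(1+P)T}\}\big)$, where $V'_T=\sum_{t=1}^T\rho(f_t,h_t)$.

As in [1], $O(\cdot)$ allows an additive constant. There, $P_T$ and $V_T$ also contain a nonnegative term for $t=1$. Omitting it only strengthens the statements.

The learning rates are driven by a sum of residuals. The usual analysis expands the square of this sum, which works when the residuals are nonnegative and enter the rate immediately. For IOMDA neither condition holds, so [1] passes through several auxiliary sequences before squaring. The proof here uses a different principle:

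> *While the sum is below a square-root barrier, there is nothing to prove. Above the barrier, the learning rate is so small that the sum grows more slowly than the barrier does.*

This principle applies to the residuals as they are. Together with a one-player description of the updates, it gives both theorems.

## 2 Related Work

### 2.1 Online Saddle Point Optimization

The algorithms, learning rates and theorems are from [1]. In [2], Meng and Liu treat variants with best-response competitors and obtain a bound without the additive path-length term. They attribute the complexity of that proof to the interaction between the players. Meng, Lei and Liu [3] use an optimistic bound with a separate rate for each player inside a larger algorithm. I rely only on the main texts of these two papers. The only earlier proof I know for the learning rates studied here is the one in [1].

The skew function used below is that of Nikaidô and Isoda [4]. Reading a regularized equilibrium as a proximal step against itself is also an established idea. It appears in equilibrium programming [5], in Nemirovski's conceptual prox method [6], and in clairvoyant regret minimization [7].

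### 2.2 Implicit Updates

Campolongo and Orabona [8] proved the one-player counterpart of the first theorem, and Zattoni Scroccaro et al. [9] added predictors. Lemma 1 below is essentially Lemma 5.1 of [8], and is reproved in full.

The self-tuning rate and its analysis by squaring come from AdaHedge [10]; see also [11], and [12] for delays. Lemma 2 replaces that analysis. It is a discrete form of the classical comparison principle for differential equations. Splitting cases according to whether an adaptive rate has passed a threshold is familiar from analyses of AdaGrad [13].

## 3 Preliminaries

Write $z=(x,y)$ and $w=(u,v)$ for points of $Z=X\times Y$, with norm $\|z\|=\|x\|+\|y\|$. For a convex-concave $f$, put

$$
g_f(z,w)=f(x,v)-f(u,y).
$$

This function is convex in $z$ and satisfies $g_f(z,w)=-g_f(w,z)$, so it vanishes on the diagonal. With $g_t=g_{f_t}$, we have $\mathrm{Gap}_T=\sum_t g_t(z_t,w_t)$.

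Let $\phi$ and $\psi$ be real-valued, subdifferentiable, convex regularizers. Each iterate carries subgradients $x^\phi\in\partial\phi(x)$ and $y^\psi\in\partial\psi(y)$. Define $B_\phi(u,x)=\phi(u)-\phi(x)-\langle x^\phi,u-x\rangle$, and define $B_\psi$ likewise. Then

$$
B(w,z)=B_\phi(u,x)+B_\psi(v,y)
$$

is the Bregman divergence of $\Phi(z)=\phi(x)+\psi(y)$, with $z^\Phi=(x^\phi,y^\psi)$.

The *proximal step* from $a$, for a convex loss $\ell$ at rate $\eta>0$, is the minimizer $b$ of $\ell+B(\cdot,a)/\eta$ over $Z$. Its *value* is $m=\ell(b)+B(b,a)/\eta$. First-order optimality gives

$$
\eta\big(\ell(w)-\ell(b)\big)\ge\langle a^\Phi-b^\Phi,w-b\rangle=B(w,b)+B(b,a)-B(w,a).
$$

Rearranging yields the three-point inequality [14]:

$$
m-\ell(w)\le\big[B(w,a)-B(w,b)\big]/\eta\qquad\text{for all }w\in Z. \tag{1}
$$

If $\Phi$ is not differentiable, $b^\Phi$ means the subgradient in this optimality condition. The proofs in [1] use the same choice, and Remark 2 shows why it is needed.

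## 4 Main Results

The hypotheses are those of [1], with each constant taken to be the larger of the two players' constants.

**Assumption 1.** The regularizers are $1$-strongly convex. On $X$ and $Y$ respectively, $B_\phi$ and $B_\psi$ are at most $D^2$ and are $L$-Lipschitz in the first argument. All payoffs and predictors are convex-concave, with subgradients in $x$ and supergradients in $y$ of norm at most $G$.

We may suppose $D,G>0$, since otherwise the gap is zero. The assumption makes $B(\cdot,z)$ $L$-Lipschitz and gives

$$
\tfrac14\|w-z\|^2\le B(w,z)\le 2D^2. \tag{2}
$$

Hence $Z$ has diameter at most $R=2\sqrt2D$. For payoffs or predictors $f$ and $h$, the function $g_f$ is $G$-Lipschitz in each argument, and

$$
|g_f(z,w)|\le G\|z-w\|,\qquad |g_f-g_h|\le2\rho(f,h). \tag{3}
$$

For residuals $\delta_1,\delta_2,\dots$, write $S_t=\sum_{\tau=1}^t\delta_\tau$ and $M_t=\max\{0,S_1,\dots,S_t\}$. Both are zero for $t\le0$.

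Sections 4.1 and 4.2 state the theorems, and Section 4.3 proves them.

### 4.1 Implicit Online Mirror Descent-Ascent

IOMDA takes $z_{t+1}$ to be the saddle point on $X\times Y$ of

$$
f_t(x,y)+\big[B_\phi(x,x_t)-B_\psi(y,y_t)\big]/\eta_t .
$$

Its residual is

$$
\delta_t=g_t(z_t,w_t)-g_t(z_{t+1},w_{t+1})-B(z_{t+1},z_t)/\eta_t, \tag{4}
$$

where $w_{T+1}\in Z$ is arbitrary.

**Theorem 1 (IOMDA with adaptive learning rates).** *Let Assumption 1 hold and let $P\ge P_T$. Set $K=2D^2+LR+LP$ and $K/\eta_t=\epsilon+M_{t-2}$, where $\epsilon>0$. Then*

$$
\mathrm{Gap}_T\le\epsilon+6GR+2\min\big\{2V_T,\ GP_T+G\sqrt{2KT}\big\}.
$$

**Remark 1.** This is exactly the learning rate of [1]. The constant $C$ there equals $2D^2+LR$, and the increments $\Delta_t=((S_t)_+-M_{t-1})_+$ equal $M_t-M_{t-1}$. Moreover, $P_T\le\min\{P,RT\}\le\sqrt{PRT}$, so the second entry of the minimum is $O(\sqrt{(1+P)T})$ with no additive $P$.

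**Remark 2.** Arbitrary subgradients cannot be allowed. Let $Y$ be a point, $X=[-1,1]$, $\phi(x)=|x|+x^2/2$, $u_t=-1$ and $f_t(x)=\epsilon x/K$. Start at $0$ and always select the subgradient $0$ there. Then $x_t=0$ and $\delta_t=0$ for all $t$, while $\mathrm{Gap}_T=\epsilon T/K$.

### 4.2 Optimistic Implicit Online Mirror Descent-Ascent

OptIOMDA keeps an auxiliary point $\tilde z_t$. It plays the saddle point $z_t$ of

$$
h_t(x,y)+\big[B_\phi(x,\tilde x_t)-B_\psi(y,\tilde y_t)\big]/\eta_t ,
$$

and then sets

$$
\tilde x_{t+1}=\arg\min_{x\in X}\big\{f_t(x,y_t)+B_\phi(x,\tilde x_t)/\eta_t\big\},\qquad
\tilde y_{t+1}=\arg\max_{y\in Y}\big\{f_t(x_t,y)-B_\psi(y,\tilde y_t)/\eta_t\big\}.
$$

Its residual is

$$
\delta_t=(g_{h_t}-g_t)(\tilde z_{t+1},z_t)-B(\tilde z_{t+1},z_t)/\eta_t. \tag{5}
$$

**Theorem 2 (OptIOMDA with adaptive learning rates).** *Let Assumption 1 hold and let $P\ge P_T$. Set $K=2D^2+LP$ and $K/\eta_t=\epsilon+S_{t-1}$, where $\epsilon>0$. Then every $\delta_t$ is nonnegative, and*

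$$
\mathrm{Gap}_T\le\epsilon+4\min\big\{V'_T,\ GR+G\sqrt{2KT}\big\}.
$$

**Remark 3.** Nothing is lost in the constants. The proof in [1] ends with $G\sqrt{2KT+R^2T}$ as the second entry. Four times this quantity beats the trivial bound $GRT$ only if $T>16$ and $\sqrt{2KT}<RT/4$. In that range $(R+\sqrt{2KT})^2\le 2KT+R^2T$.

### 4.3 Analysis

For fixed $z$, the loss $w\mapsto g_f(w,z)=f(u,y)-f(x,v)$ separates in $u$ and $v$. Its proximal step is therefore the pair of regularized best responses to $z$. A saddle point is its own best response, so:

> *A regularized saddle point $z$ of $f$ is the proximal step for the loss $g_f(\cdot,z)$.*

This loss depends on the outcome of the step. That is harmless, because the next lemma holds for every realized sequence of losses.

**Lemma 1 (Proximal steps).** *Let $a_{t+1}$ be the proximal step from $a_t$ for $\ell_t$, with value $m_t$, at non-increasing rates $\eta_t>0$. If $c_1,\dots,c_T\in Z$ has path length at most $Q$, then*

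$$
\sum_{t=1}^T\big(m_t-\ell_t(c_t)\big)\le(2D^2+LQ)/\eta_T.
$$

*Proof.* Put $c_0=c_1$, $\eta_0=\eta_1$ and $q_t=2D^2-B(c_t,a_{t+1})+L\sum_{\tau=1}^t\|c_\tau-c_{\tau-1}\|$. By (2), $0\le q_t\le2D^2+LQ$. By (1) and the Lipschitz property of $B(\cdot,a_t)$,

$$
m_t-\ell_t(c_t)\le\frac{B(c_t,a_t)-B(c_t,a_{t+1})}{\eta_t}\le\frac{q_t-q_{t-1}}{\eta_t}\le\frac{q_t}{\eta_t}-\frac{q_{t-1}}{\eta_{t-1}}.
$$

Sum over $t$. ∎

**Lemma 2 (Barrier).** *Let $K,\gamma>0$ and let $k\ge1$ be an integer. Suppose that real numbers $\delta_t$ and rates $\eta_t>0$ satisfy*

$$
K/\eta_t\ge S_{t-k},\qquad \delta_t\le p_t+\gamma d_t-\frac{d_t^2}{4\eta_t},
$$

*for some $p_t\ge0$ and $d_t\in[0,R]$. Then, for every $t\ge0$,*

$$
S_t\le\gamma\sqrt{2Kt}+k\gamma R+\sum_{\tau=1}^tp_\tau .
$$

*Proof.* Use induction on $t$; the case $t=0$ is clear. If $S_{t-k}\le\gamma\sqrt{2Kt}$, add the at most $k$ remaining residuals, using $\delta_\tau\le p_\tau+\gamma R$. Otherwise $\eta_t\le K/(\gamma\sqrt{2Kt})$, and maximizing over $d_t$ gives

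$$
\delta_t-p_t\le\gamma^2\eta_t\le\frac{\gamma\sqrt{2K}}{2\sqrt t}\le\gamma\sqrt{2K}\big(\sqrt t-\sqrt{t-1}\big).
$$

Add this to the bound for $S_{t-1}$. ∎

**Proof of Theorem 1.** The point $z_{t+1}$ is the proximal step from $z_t$ for $\ell_t=g_t(\cdot,z_{t+1})$, with value $m_t=B(z_{t+1},z_t)/\eta_t$. So (4) reads

$$
g_t(z_t,w_t)=\delta_t+m_t-\ell_t(w_{t+1}).
$$

The rates are non-increasing because $M_t$ is non-decreasing. Lemma 1, with $c_t=w_{t+1}$ and $Q=P_T+R$, gives

$$
\mathrm{Gap}_T\le\frac{2D^2+LR+LP_T}{\eta_T}+S_T\le\epsilon+2M_T. \tag{6}
$$

It remains to bound $S_t$ for $1\le t\le T$. Dropping the divergence in (4), regrouping, and using (3),

$$
S_t\le g_1(z_1,w_1)-g_t(z_{t+1},w_{t+1})+\sum_{\tau=2}^t(g_\tau-g_{\tau-1})(z_\tau,w_\tau)\le2GR+2V_T.
$$

By (2) and the Lipschitz property of $g_t$, Lemma 2 applies to (4) with $k=2$, $\gamma=G$, $d_t=\|z_{t+1}-z_t\|$ and $p_t=G\|w_{t+1}-w_t\|$. It gives

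$$
S_t\le G\sqrt{2KT}+2GR+G(P_T+R).
$$

Insert these two bounds into (6). ∎

**Proof of Theorem 2.** Round $t$ takes two proximal steps from $\tilde z_t$:

- to $z_t$, for the loss $g_{h_t}(\cdot,z_t)$, with value $B(z_t,\tilde z_t)/\eta_t$;
- to $\tilde z_{t+1}$, for the loss $\ell_t=g_t(\cdot,z_t)$, with value $m_t$.

By (5), and then (1) for the first step at $w=\tilde z_{t+1}$,

$$
\delta_t+m_t=g_{h_t}(\tilde z_{t+1},z_t)+\frac{B(\tilde z_{t+1},\tilde z_t)-B(\tilde z_{t+1},z_t)}{\eta_t}\ge\frac{B(z_t,\tilde z_t)}{\eta_t}\ge\max\{m_t,0\}.
$$

The last inequality holds because $z_t$ is a candidate in the second step and $\ell_t(z_t)=0$.

Thus $\delta_t\ge0$, so inductively the rates are positive and non-increasing. Also $\delta_t+m_t\ge0$, so $g_t(z_t,w_t)=-\ell_t(w_t)\le\delta_t+m_t-\ell_t(w_t)$. Lemma 1, with $c_t=w_t$, gives

$$
\mathrm{Gap}_T\le\frac{2D^2+LP_T}{\eta_T}+S_T\le\epsilon+2S_T. \tag{7}
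$$

By (3), the first term of (5) is at most $2\rho(f_t,h_t)$, so $S_T\le2V'_T$. The same term is at most $2Gd_t$, where $d_t=\|\tilde z_{t+1}-z_t\|$. By (2), Lemma 2 therefore applies with $k=1$, $\gamma=2G$ and $p_t=0$, and gives $S_T\le2G\sqrt{2KT}+2GR$. Insert these two bounds into (7). ∎

## 5 Conclusion and Discussion

The first inequalities in (6) and (7) use only that the rates are positive and non-increasing. They are the two non-adaptive theorems of [1], so Section 4.3 proves all four theorems in the main text of that paper.

The three-point inequality, the telescoping of divergences and the estimates by $\rho$ are shared with the original analysis. Two parts of that analysis have been removed.

**The player-by-player decompositions.** The original proofs split the instantaneous gap differently for each algorithm, apply six optimality conditions, and check the sign of the optimistic residual separately. Here both algorithms are sequences of proximal steps on $Z$. Inequality (1) is invoked twice, and its second use gives the gap estimate and the sign together.

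**The squaring argument and its preparation.** For IOMDA, [1] truncates the partial sums and takes increments of their running maximum. It bounds those increments by positive parts for each player, subtracts the competitors' movement, truncates again to obtain a sequence $\xi_t$, and expands $(\sum_t\xi_t)^2$. The delay makes this last step delicate: the displayed expansion omits the products $2\xi_t\xi_{t-1}$, although restoring them changes only a constant. A second squaring argument then treats OptIOMDA. Lemma 2 replaces all of these steps.

The barrier argument also shows that a longer delay costs only an additive term. Suppose the competitors are revealed late, so that IOMDA uses $K/\eta_t=\epsilon+M_{t-k}$ for some $k\ge2$. The same proof gives Theorem 1 with $2(k+1)GR$ in place of $6GR$.
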